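# Tight Bounds for Parallel Suffix Array Construction by Oblivious Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated sampling algorithm of Pace and Tiskin builds a suffix array on $p$ processors at optimal cost $O(\frac np)$ in $O(\log\log p)$ supersteps. We show that this number of supersteps is optimal for *oblivious sampling*, where the ranked substrings, their sort keys and the placement of data outside the sorts are fixed in advance, and ranks are used only through comparisons. In this model, for $n\ge p^{9/2}$, the optimal cost with $r$ rounds of global sorting is $\Theta(\frac np\cdot p^{2^{-\lfloor r/2\rfloor-1}})$. Hence $2\log_2\log_2p\pm O(1)$ rounds are necessary and sufficient for cost $O(\frac np)$. To reach that cost in a constant number of rounds, for large $p$, the choice of samples, keys and placement must depend on $\Omega(n)$ bits of information about the text.

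## 1 Introduction

The suffix array of Manber and Myers [11] is a standard text index. Many parallel algorithms construct it by repeatedly sorting a sample of substrings, and using the resulting ranks in the keys of later sorts.

**Definition 1.** The *suffix array* of a text $x=x[0]\ldots x[n-1]$ lists the positions $0,\ldots,n-1$ in ascending lexicographic order of the suffixes that start there.

### 1.1 Notation, Assumptions and Restrictions

We write $[i:j)$ for the set of integers $a$ with $i\le a<j$, and $x[i:j)$ for the corresponding substring. A text has length $n$ and alphabet $[0:n)$. It is padded by setting $x[i]=-1$ for $i\ge n$. Logarithms are to base 2, and $H$ denotes Shannon entropy.

A bulk-synchronous parallel (BSP) machine [15] has $p\ge2$ processors, which work in supersteps separated by barriers. The local computation cost is the largest number of operations performed by a processor in a superstep, summed over the supersteps. The communication cost is defined in the same way from the words sent and received.

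For $r\ge2$, let
$$c_r=\sum_{t=1}^{r}2^{\min(t-1,\,r-t)},\qquad\text{so that}\qquad c_{2k}=2^{k+1}-2,\qquad c_{2k+1}=3\cdot2^k-2 .$$

Our lower bounds for suffix sorting concern the *oblivious sampling schemes* defined in Section 3. They do not apply to unrestricted BSP algorithms, which may, for example, compute fingerprints or pack several characters into a word.

### 1.2 Problem Overview

Kärkkäinen, Sanders and Burkhardt [8] sample suffixes by difference covers, and obtain a BSP algorithm with $O(\frac np)$ local computation and communication in $O(\log^2p)$ supersteps. Pace and Tiskin [12] raise the period of the cover to a fixed power $a$, where $1<a<\frac32$, at each level of recursion. For $n\ge p^{9/2}$, this *accelerated sampling* needs only $O(\log\log p)$ supersteps, and they ask whether a constant number is possible. Difference covers also underlie the $O(\log\log n)$-round algorithm of Golan and Kraus [5], and current distributed implementations [7].

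Charalampopoulos, Gorbachev, Kociumaka and Pissis [2] have recently gone below the doubly logarithmic bound in the massively parallel model. They achieve $O(1)$ rounds with $O(n\log^*n)$ total space, or inverse-Ackermann many rounds with $O(n)$ space. Their algorithm makes two changes. It replaces difference covers by synchronising sets [10], which depend on the text, and it runs many levels of recursion at once. They observe that the first change alone does not reduce the number of rounds asymptotically. This leaves the possibility that a better recursion, or a better fixed sample, would have been enough.

We rule this out for oblivious sampling schemes, by determining their trade-off between rounds and cost up to constant factors.

1. With $r$ rounds of global sorting, the optimal load per processor is $\Theta(\frac np\cdot p^{2^{-\lfloor r/2\rfloor-1}})$ for $n\ge p^{9/2}$ (Theorems 1 and 4). The lower bound holds for three-letter texts. It allows arbitrary fixed samples, and any amount of local ranking between the sorts. The upper bound is a deterministic BSP algorithm that essentially squares the period at each level.
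2. The lower bound is robust to choices that depend on the text (Theorem 2 and Corollary 1). Suppose that the scheme is selected using $b$ bits computed from the text at no cost, and that the load is $O(\frac np)$. If $b\le n/p^{\varepsilon}$ for a fixed $\varepsilon>0$, then $2\log\log p-O(1)$ rounds are still needed. A constant number of rounds requires $b=\Omega(n)$, once $p$ is large enough.
3. For *sort-only* schemes, which do nothing but sort by comparing the ranks in one key with those in another, the optimal total volume in $r\ge2$ rounds is $\Theta(n^{1+1/c_r})$ (Theorems 1 and 3).

The constants in items 1 and 3 do not depend on $r$. Table 1 shows the first few values.

**Table 1.** Optimal costs of oblivious sampling, up to constant factors

| Rounds $r$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Load, divided by $n/p$ | $p^{1/4}$ | $p^{1/4}$ | $p^{1/8}$ | $p^{1/8}$ | $p^{1/16}$ | $p^{1/16}$ |
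| Sort-only volume, divided by $n$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/10}$ | $n^{1/14}$ | $n^{1/22}$ |

We know of no earlier superconstant lower bound on the rounds needed by such algorithms. Goodrich's general bound of $\Omega(\log n/\log(\frac np+1))$ rounds [6] is constant in our range of parameters.

The idea of the proof is that the order of two suffixes must be passed up from their first mismatch, through a chain of keys. It would be cheap to connect each suffix to the mismatch separately. That is the interval product problem of Yao [16] and of Alon and Schieber [1], where linear size allows inverse-Ackermann depth. Here, however, the two chains must stay aligned with each other. We bound the number of aligned chains by an entropy argument, which has the flavour of the lower bounds for switching networks of limited depth [13].

### 1.3 Paper Structure

Section 2 proves the combinatorial bounds on aligned chains. Section 3 defines the model, and Section 4 derives the lower bounds. The matching algorithm is described and analysed in Section 5. Section 6 lists some open questions.

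## 2 Joint Walks

Let $\Gamma$ be a directed multigraph with at most $V$ labelled arcs, in which distinct arcs with the same label have distinct tails and distinct heads. A *joint step* leads from the ordered pair of vertices $(a,b)$ to $(a',b')$, along arcs $a\to a'$ and $b\to b'$ that have the same label. A *joint walk* is a sequence of consecutive joint steps.

Consider a random joint walk, with any distribution, that visits the pairs $X_0,X_1,\ldots$ using the labels $e_1,e_2,\ldots$ Define
$$d_t=2\log V-H(X_t),\qquad z_t=2\log V-H(X_{t-1},e_t).$$

**Lemma 1.** *For $j\in\{t-1,t\}$ we have $z_t\le d_j\le2z_t$. In particular, $d_t\le2d_{t-1}$ and $d_{t-1}\le2d_t$.*

*Proof.* Let $f,f'$ be the two arcs of step $t$. By the condition on labels, the variables $(f,f')$, $(X_{t-1},e_t)$ and $(X_t,e_t)$ determine one another. Let $Z=2\log V-z_t$ be their common entropy. Each of the two arcs determines $e_t$, so
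$$Z\le H(e_t)+H(f\mid e_t)+H(f'\mid e_t)=H(f)+H(f')-H(e_t)\le2\log V-H(e_t).$$
Thus $H(e_t)\le z_t$. Now $d_j-z_t=H(e_t\mid X_j)$, which lies between $0$ and $H(e_t)$. ∎

It follows that many pairs cannot be gathered quickly into a small set.

**Lemma 2.** *Let $J$ and $Q$ be sets of pairs. Suppose that every pair in $J$ starts a joint walk of $k$ steps that ends in $Q$. Then*
$$|J|\le V^2\left(|Q|/V^2\right)^{2^{-k}}.$$
*The same holds if every pair in $J$ ends a joint walk of $k$ steps that starts in $Q$.*

*Proof.* Assume that $J$ is nonempty. Fix one walk for each pair in $J$, and choose the pair uniformly. Then $d_0=\log(V^2/|J|)$ and $d_k\ge\log(V^2/|Q|)$, while Lemma 1 gives $d_k\le2^kd_0$. For the second claim, reverse all the arcs. ∎

The next lemma applies this restriction from both ends of a walk.

**Lemma 3.** *Let $r\ge2$, and let $T$ be a set of joint walks of $r$ steps, no two of which have both the same start and the same end. Suppose that each pair starts at most $\tau$ walks of $T$, and ends at most $\tau$ walks of $T$. Then*
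$$|T|\le V^2\,\tau^{1-2/c_r}.$$

*Proof.* Assume that $T$ is nonempty, choose a walk from it uniformly, and put $\Delta=\log(V^2\tau/|T|)$. Each value of $X_0$ or of $X_r$ has probability at most $\tau/|T|$, so $d_0,d_r\le\Delta$. By Lemma 1,
$$\mu_t:=\min(d_{t-1},d_t)\le2^{\min(t-1,\,r-t)}\Delta .$$
The walk is determined by $X_0$ and the labels, and $H(e_t\mid X_{t-1})=d_{t-1}-z_t$. The chain rule therefore gives
$$\log|T|\le H(X_0)+\sum_{t=1}^r(d_{t-1}-z_t)=2\log V+\sum_{t=1}^{r-1}d_t-\sum_{t=1}^rz_t .$$
By Lemma 1 we have $2z_1\ge d_1$ and $2z_r\ge d_{r-1}$. For $1<t<r$, we have $2z_t\ge\max(d_{t-1},d_t)=d_{t-1}+d_t-\mu_t$. When these bounds are substituted, all the $d_t$ cancel, leaving
$$\log|T|\le2\log V+\frac12\sum_{t=2}^{r-1}\mu_t\le2\log V+\frac{c_r-2}{2}\,\Delta .$$
Since $\log|T|=2\log V+\log\tau-\Delta$, we obtain $\Delta\ge\frac2{c_r}\log\tau$, which is the claim. ∎

## 3 Sampling Model

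A *ranking* is a finite set of *records*, and each record belongs to one ranking. A record $A$ has a fixed position $\operatorname{pos}A\in[0:n)$ and a fixed length $\ell\ge1$. It stands for the rank of the substring $x[\operatorname{pos}A:\operatorname{pos}A+\ell)$ within its ranking. We write $\langle S,\ell\rangle$ for a ranking with one record of length $\ell$ at each position of $S$.

A *comparison* is a pair of records from the same ranking. Its outcome on $x$ is $<$, $=$ or $>$, according to the lexicographic order of the two substrings. A set of comparisons *settles* a comparison $(A,B)$ on $x$ if every text that has the same outcomes as $x$ on this set also has the same outcome on $(A,B)$. Thus every logical inference is allowed, at no cost.

**Definition 2.** An *oblivious sampling scheme*, or *scheme*, with $r$ rounds consists of the following data, none of which depend on the text.

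- A list of rankings, from the characters $R_0=\langle[0:n),1\rangle$ to the suffixes $\langle[0:n),n\rangle$. The rankings carry round numbers from $0$ to $r$, which do not decrease along the list. Each ranking other than $R_0$ is either *global* or *local*.
- For each record $A$ of a global ranking, a *key* $K(A)$. This is a set of records from rankings with strictly smaller round numbers.
- For each processor $\pi$, a set $U_\pi$ of the records that it handles when forming local rankings.

The scheme *sorts* a text $x$ if both of the following hold.

- Each comparison $(A,B)$ of a global ranking is settled on $x$ by the comparisons within $K(A)\cup K(B)$.
- For each comparison $(A,B)$ of a local ranking, some $U_\pi$ contains both $A$ and $B$, and $(A,B)$ is settled on $x$ by the comparisons among those records of $U_\pi$ that belong to earlier rankings.

The *load* is the least $h\ge\frac np$ such that every key and every $U_\pi$ has at most $h$ records, and the keys have total size at most $ph$.

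A global ranking models a parallel sort of the keys. Any number of such sorts may share a round. A local ranking models work on data that have been delivered to predetermined processors, and several processors may contribute to it. Local rankings may depend on one another to any depth without adding to $r$.

A BSP algorithm that follows a scheme, writing out each key on some processor at one word per rank, has local computation cost $\Omega(h)$. It uses at least one superstep for each round of sorts.

The algorithm of [12] fits this description. With the usual padding, each of its super-characters stands for a fixed substring of $x$. Its Steps 1–3 are sorts with fixed keys. The merge in its Step 4 is a global ranking, whose keys hold the ranks from Steps 2 and 3 and the nearby sample ranks. The last recursive call, on a single processor, is a local ranking. Its early exit on distinct characters only skips part of this work. It therefore gives a scheme with load $O(\frac np)$ and $O(\log\log p)$ rounds. The difference cover algorithms of [7, 8], and prefix doubling and tupling [3, 11], also give schemes when run without packing and discarding.

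**Definition 3.** A *sort-only scheme* has no local rankings, and must settle each $(A,B)$ using only the comparisons between a record of $K(A)$ and a record of $K(B)$. Its *volume* $\Lambda$ is $n$ plus the total size of its keys.

## 4 Lower Bounds

Let $\tau\ge1$ be an integer. A pair $(u,w)$ with $\tau\le u<w<n$ is a *$\tau$-fork* of a text $x$ if

- $x[u-\tau+1:u)=x[w-\tau+1:w)$, and
- $x[u]$ and $x[w]$ are consecutive integers, each of which occurs only once in $x$.

For a given scheme, call $(u,w)$ *good* if it is a $\tau$-fork of at least one text that the scheme sorts. Let $G$ be the number of good pairs.

**Lemma 4.**

*(a) For a scheme with $r$ rounds and load $h$, let $k=\lfloor r/2\rfloor$. If $\tau\le p^2$, then $G\le27\,p^2h^2\,\tau^{-2^{-k-1}}$.*

*(b) For a sort-only scheme with $r\ge2$ rounds and volume $\Lambda$, we have $G\le4\Lambda^2\,\tau^{-2/c_r}$.*

*Proof.* We trace the comparisons affected by a fork down to the characters, and then count the resulting joint walks.

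*The graph.* Let $\Gamma$ have vertex set $[0:n)$, and a loop with a common label $\circ$ at every vertex. Whenever a record at position $i$ has a record at position $i'$ in its key, include two arcs $i\to i'$, labelled $(-,\,i'-i)$ and $(+,\,i'+i)$. Identical labelled arcs are included only once. A label together with either endpoint determines the arc, so Section 2 applies. We may take $V=3ph$ in (a), and $V=2\Lambda$ in (b). The loops allow any joint walk to be lengthened.

*Sensitive comparisons.* Let $(u,w)$ be a $\tau$-fork of a text $x$ that the scheme sorts. Let $x'$ be $x$ with the characters at $u$ and $w$ exchanged. Call a comparison *sensitive* if its outcomes on $x$ and $x'$ differ.

The exchange preserves all equalities between positions. It also preserves the order of the characters at every pair of positions other than $\{u,w\}$. Hence two substrings change their order exactly when their first mismatch is between positions $u$ and $w$. This has three consequences:

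- the positions of the records in a sensitive comparison differ by $\pm(w-u)$;
- a sensitive comparison in $R_0$ has positions $u$ and $w$;
- for each $j\in[0:\tau)$, the comparison of the suffixes at $u-j$ and $w-j$ is sensitive.

A set that settles a sensitive comparison on $x$ must itself contain a sensitive comparison, since otherwise $x'$ would be a counterexample. So, for each $j$, there is a chain of sensitive comparisons that starts with the suffixes at $(u-j,w-j)$, passes through ever earlier rankings, and ends in $R_0$.

*Links of the chain.* Call a link from $(A,B)$ to $(A',B')$ *ordinary* if the ranking of $A$ and $B$ is global and, after naming $A'$ and $B'$ suitably, $A'\in K(A)$ and $B'\in K(B)$. Let the four positions be $a,b,a',b'$. Then $b'-a'=\pm(b-a)$, so either $a'-a=b'-b$ or $a'+a=b'+b$. In both cases the link is a joint step from $(a,b)$ to $(a',b')$. An ordinary link decreases the round number, so a chain has at most $r$ of them.

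Every other link is *exceptional*. In such a link, either all four records lie in one $U_\pi$, or both $A'$ and $B'$ lie in one of the keys $K(A)$, $K(B)$.

In (b), all links are ordinary. Each good pair and each $j\in[0:\tau)$ thus give a joint walk of $r$ steps, from $(u-j,w-j)$ to $(u,w)$ or $(w,u)$. The start and the end together determine $(u,w,j)$, and either of them alone leaves at most $\tau$ choices. Lemma 3 gives $G\tau\le V^2\tau^{1-2/c_r}$, which proves (b).

*Exceptional links.* For (a), let $Q$ consist of

- the pairs $(\operatorname{pos}A',\operatorname{pos}B')$, for $A'$ and $B'$ in a common $U_\pi$ or a common key, and
- the pairs $(\operatorname{pos}A,\ \operatorname{pos}A+\operatorname{pos}B'-\operatorname{pos}A')$ and their reverses, for $A',B'\in K(A)$.

The set $Q$ is closed under reversal and depends only on the scheme. It contains the pairs of positions at both ends of every exceptional link. Since $\sum_A|K(A)|^2\le h\cdot ph$, we have
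$$|Q|\le ph^2+3ph^2\le V^2/p .$$

Suppose that a chain has an exceptional link. As $r\le2k+1$, either at most $k$ links precede the first such link, or at most $k$ links follow the last one. Hence each of the $G\tau$ triples $(u,w,j)$ satisfies at least one of the following:

1. a joint walk of $2k+2$ steps leads from $(u-j,w-j)$ to $(u,w)$ or $(w,u)$;
2. a joint walk of $k$ steps leads from $(u-j,w-j)$ into $Q$;
3. a joint walk of $k$ steps leads from $Q$ to $(u,w)$.

Put $\theta=\tau^{-2^{-k-1}}$. Since $c_{2k+2}<2^{k+2}$, Lemma 3, applied as in (b), bounds the number of triples of the first kind by $\tau V^2\theta$. By Lemma 2, the number of triples of each other kind is at most $\tau V^2p^{-2^{-k}}$. This is at most $\tau V^2\theta$, because $\tau\le p^2$. Therefore $G\le3V^2\theta=27p^2h^2\theta$. ∎

If the records of a ranking have equal lengths and distinct positions, then the two records of a sensitive comparison are neighbours in the sorted order. For such rankings, the lemma remains true when only neighbours have to be settled and the rest of the order is obtained by transitivity.

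To apply the lemma, let $\tau\le n/4$ and $m=\lfloor n/(4\tau)\rfloor$, so that $m\tau\ge n/8$. The *windows* are the intervals $[(2j+1)\tau:(2j+2)\tau)$ for $j\in[0:2m)$. The first $m$ are *left* windows, and the others are *right* windows. Each window is preceded by $\tau$ positions that belong to no window.

**Theorem 1.** *Consider a scheme with $r$ rounds that sorts every text over $\{0,1,2\}$.*

*(a) If $n\ge4p^2$, then its load satisfies*
$$h\ge\frac1{42}\cdot\frac np\cdot p^{2^{-\lfloor r/2\rfloor-1}}.$$

*(b) If the scheme is sort-only, $r\ge2$ and $n\ge4$, then its volume satisfies $\Lambda\ge\frac12\lfloor n/4\rfloor^{1+1/c_r}$.*

*Proof.* Take any $u$ in a left window and any $w$ in a right window. The text with $x[u]=1$, $x[w]=2$ and zeros elsewhere has the $\tau$-fork $(u,w)$. Hence $G\ge m^2\tau^2$.

For (a), take $\tau=p^2$. Lemma 4 gives $n^2/64\le27p^2h^2p^{-2^{-\lfloor r/2\rfloor}}$, and $27\cdot64<42^2$. For (b), take $\tau=\lfloor n/4\rfloor$. Lemma 4 gives $\tau^2\le4\Lambda^2\tau^{-2/c_r}$. ∎

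The texts in this proof would be easy for an algorithm that could inspect the text before choosing its scheme. Planting many forks at once shows how much such an algorithm would have to learn.

**Theorem 2.** *For every integer $1\le\tau\le\min(p^2,n/4)$, there is a distribution on texts with the following property. Every scheme with $r$ rounds and load*
$$h\le\frac1{100}\cdot\frac np\cdot\tau^{2^{-\lfloor r/2\rfloor-2}}$$
*sorts a text from this distribution with probability at most $2^{-\lfloor n/(4\tau)\rfloor}$.*

*Proof.* Match the left windows to the right windows by a uniformly random bijection. For each $j\in[0:m)$, choose $u_j$ uniformly in left window $j$, and $w_j$ uniformly in its partner, all independently. Set $x[u_j]=2j+1$ and $x[w_j]=2j+2$, and set all other characters to $0$. There are $m!\,\tau^{2m}\ge(m\tau^2/e)^m$ equally likely texts, and every $(u_j,w_j)$ is a $\tau$-fork.

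If the scheme sorts $x$, then all $m$ of these forks are good. Let $G_j$ be the number of good pairs whose first position is in left window $j$. At most $\prod_jG_j\le(G/m)^m$ of the texts are sorted. Lemma 4 gives $G\le27n^2/10^4$, so the probability is at most
$$\left(\frac{eG}{m^2\tau^2}\right)^m\le\left(\frac{27\cdot64\,e}{10^4}\right)^m<2^{-m}.\qquad∎$$

By averaging, the same bound holds for a scheme drawn at random, independently of the text. A union bound deals with schemes that are chosen after reading the text.

**Corollary 1.** *Let $n\ge4p^2$ and $C\ge1$, and suppose that*
$$\tau=\left\lceil(100C)^{2^{\lfloor r/2\rfloor+2}}\right\rceil\le p^2.$$
*Consider a family of $2^b$ schemes, each with $r$ rounds and load at most $C\frac np$. If every text is sorted by at least one of them, then $b\ge\lfloor n/(4\tau)\rfloor$.*

For constant $C$ and $r$, and large enough $p$, this gives $b=\Omega(n)$. If $C$ is constant and $b\le n/p^\varepsilon$, then either $\tau>p^2$ or $\tau\ge p^\varepsilon/8$. In both cases, $r\ge2\log\log p-O(1)$.

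## 5 BSP Algorithm

We now match the lower bounds. The algorithm follows the difference cover recursion of [8, 12], with one change.

With period $v$, a suffix needs only $O(\sqrt v)$ sample ranks in its key. It also needs its first $v$ symbols, so shortening the sample part alone does not improve the trade-off [2, footnote 5]. We describe these $v$ symbols by $\sqrt v$ ranks of blocks of $\sqrt v$ symbols, as in prefix tupling [3]. The blocks are ranked in the same round as the sample. All suffix keys then have size $O(\sqrt v)$, and the period can be almost squared at each level.

It is convenient to unroll the recursion and define the samples by digits, as is done for nested covers in [4]. For an integer $\omega\ge2$, let
$$q_t=4\omega^{2^t},\qquad P_t=\prod_{j<t}q_j^2=16^t\omega^{2^{t+1}-2},\qquad n_t=n\prod_{j<t}\frac2{q_j}=n\,2^{-t}\omega^{1-2^t}.$$

Let $D_t\subseteq[0:q_t^2)$ consist of the integers below $q_t$ and the multiples of $q_t$, so that $|D_t|<2q_t$. Every residue modulo $q_t^2$ is a multiple of $q_t$ minus an element of $[0:q_t)$. Hence $D_t$ is a difference cover: for any integers $a,b$, there is a $j\in[0:q_t^2)$ such that $a+j$ and $b+j$ both lie in $D_t$ modulo $q_t^2$.

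The $t$-th *digit* of a position $i$ is $\delta_t(i)=\lfloor i/P_t\rfloor\bmod q_t^2$. The sample at level $t$ is
$$S_t=\{i\in[0:n)\mid\delta_j(i)\in D_j\text{ for all }j<t\}.$$
Within $[0:n)$, membership of $S_t$ depends only on $i\bmod P_t$, and at most $P_tn_t/n$ residues qualify. So an interval of length $L$ contains at most $(L+P_t)n_t/n$ positions of $S_t$.

We use three rankings at each level:
$$N_t=\langle S_t,P_t\rangle,\qquad M_t=\langle S_t,q_tP_t\rangle,\qquad F_t=\langle S_t,n\rangle .$$
Their records at position $i$ are written $N_t(i)$, $M_t(i)$ and $F_t(i)$. The input is $N_0$, and $F_0$ ranks all the suffixes. A key entry at a position $i\ge n$ is replaced by the constant $-1$, which precedes every rank.

**Algorithm 1.** *Suffix Sorting with Squared Periods*

**Parameters:** integer $\omega\ge2$; integer $k\ge0$ with $P_k\le n$

**Input:** text $x$ of length $n$

**Output:** the ranking $F_0$, i.e. the inverse of the suffix array

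**Description:**

*Step 1 – Rank the blocks.* For $t=0,\ldots,k-1$, form two global rankings in round $t+1$.

- The key of $M_t(i)$ holds $N_t(i+jP_t)$ for $j\in[0:q_t)$.
- The key of $N_{t+1}(i)$ holds $N_t(i+jP_t)$ for $j\in[0:q_t^2)$.

These keys are compared lexicographically.

*Step 2 – Rank the suffixes of the last sample.* Obtain $F_k$ from $N_k$, by one of the methods in the proofs of Theorems 3 and 4.

*Step 3 – Rank the remaining suffixes.* For $t=k-1,\ldots,0$, form the global ranking $F_t$ in one further round. The key of $F_t(i)$ has two parts.

- The *prefix part* holds $M_t(i+jq_tP_t)$ for $j\in[0:q_t)$.
- The *sample part* holds $F_{t+1}(i+jP_t)$ for those $j\in[0:q_t^2)$ with $(\delta_t(i)+j)\bmod q_t^2\in D_t$.

To compare two keys, compare their prefix parts lexicographically. If these are equal, take an offset $j$ that occurs in both sample parts, and compare the two entries at that offset. □

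### 5.1 Algorithmic Analysis

**Lemma 5.** *Steps 1 and 3 order their rankings correctly, using only comparisons between entries of the two keys concerned. They take $2k$ rounds, and their keys have total size at most $96\,\omega n$.*

*Proof.* In Step 1, the entries of a key describe consecutive pieces of the substring being ranked, so lexicographic comparison is correct.

In Step 3, the prefix part describes the first $P_{t+1}$ characters of the suffix. Suppose that these agree for distinct positions $i,i'\in S_t$. Then neither prefix contains padding. Since $D_t$ is a difference cover, the two sample parts have a common offset $j$. Both $i+jP_t$ and $i'+jP_t$ lie in $S_{t+1}$, and $jP_t<P_{t+1}$. The suffixes at these two positions are therefore in the same order as those at $i$ and $i'$.

Since $P_k\le n$, we have $|S_t|\le2n_t$ for $t\le k$. The keys of $M_t$, $N_{t+1}$ and $F_t$ have total size at most
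$$2\left(n_tq_t+n_{t+1}q_t^2+3n_tq_t\right)=12\,n_tq_t=48\,\omega n\,2^{-t}.$$
Summing over $t$ completes the proof. ∎

**Theorem 3.** *For all $n\ge2$ and $r\ge2$, some sort-only scheme with at most $r$ rounds and volume $O(n^{1+1/c_r})$ sorts every text.*

*Proof.* Let $\omega=\lceil n^{1/c_r}\rceil$ and $k=\lfloor(r-1)/2\rfloor$. Suppose first that $P_k\le n$.

If $r=2k+1$, then $q_kP_k\ge\omega^{c_r}\ge n$. Each suffix in $S_k$ is described by $q_k$ entries from $N_k$, so Step 2 takes one round.

If $r=2k+2$, then $q_k^2P_k\ge\omega^{c_r}\ge n$. Form $M_k$ as in Step 1, and then form $F_k$ from the prefix parts alone. Step 2 takes two rounds.

If instead $P_k>n$, decrease $k$ to the largest value with $P_k\le n$. Then $q_k^2P_k>n$, and the two-round method applies within the allowed number of rounds.

In each case, Step 2 has volume $O(n_kq_k)=O(\omega n)$. Lemma 5 and the bound $\omega\le2n^{1/c_r}$ give the result. ∎

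The BSP implementation uses two known tools.

- Sorting by regular sampling [14] sorts $s\ge p^3$ evenly distributed keys in $O(1)$ supersteps. Each processor exchanges $O(s/p)$ keys, and performs $O(1)$ local sorts of $O(s/p)$ keys.
- The suffix array and the longest common prefix array of a string of length $s$ over $[0:s)$ can be built sequentially in time $O(s)$ [8, 9]. One scan of these arrays gives the order, including ties, of all its substrings of any one given length.

**Theorem 4.** *For all $n\ge p^{9/2}$ and $r\ge0$, some scheme with at most $r$ rounds and load*
$$O\!\left(\frac np\cdot p^{2^{-\lfloor r/2\rfloor-1}}\right)$$
*sorts every text. It has a deterministic BSP implementation with $O(r+1)$ supersteps, whose local computation and communication costs satisfy the same bound.*

*Proof.* Let $k=\min(\lfloor r/2\rfloor,\lfloor\log\log p\rfloor)$, $y=p^{2^{-k-1}}$ and $\omega=\lceil y\rceil$. If $k<\lfloor r/2\rfloor$, then $y<2$. In every case, it is therefore enough to achieve cost $O(\omega n/p)$.

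Since $2^k\le\log p$, we have $y\ge\sqrt2$. Hence $2\le\omega\le y^2$, and $\sqrt p\le\omega^{2^k}\le p$. It follows that
$$P_k\le\tfrac14\,p^2\log^4p,\qquad\frac n{p^{3/2}}\le\frac{2n}{p\log p}\le n_k\le\frac{\omega n}{\sqrt p}.$$
In particular, $P_k\le n$ and $P_k=O(n/p)$. For all $t\le k$ we also have $n_t\ge p^3$ and $n_t/p\ge n^{4/9}$. By the last inequality, $O(n_t/p)$ tuples of $\kappa$ ranks can be radix sorted in time $O(\kappa n_t/p)$.

Each processor *owns* a block of about $n/p$ consecutive positions, and stores the ranks at those positions. It owns $O(n_t/p)$ positions of $S_t$.

*Steps 1 and 3.* A key has at most $P_k$ entries, and reaches at most $P_k$ positions ahead. An owner can therefore build its keys at level $t$ after receiving $O(n_t/p)$ ranks from the next $O(1)$ processors. The keys are sorted by regular sampling, with ties broken by position, and with dummy keys added to even out the distribution. Ranks are assigned by comparing neighbours and taking prefix sums, and are returned to the owners.

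The local sorts for $M_t$ and $N_{t+1}$ are radix sorts. For $F_t$, we use the merging idea of [8]. First radix sort the prefix parts, and replace each by a local name that preserves their order. Two keys can then be compared in constant time, using tables of size $O(q_t^2)$ to find a common offset and the entries at that offset.

Keys with the same digit $\delta_t$ have the same offsets, so they are ordered by their name and their first sample entry. One more radix sort thus produces at most $q_t^2$ sorted lists. These are merged with a heap, in time $O(\log q_t)$ per key.

Level $t$ therefore takes $O(1)$ supersteps, at cost $O(q_tn_t/p+q_t^2)$. The sum over $t<k$ is $O(\omega n/p+P_k)=O(\omega n/p)$.

*Step 2.* Let $\gamma=\lfloor\sqrt p\rfloor$, and let $L$ be the least multiple of $P_k$ with $\gamma L\ge n$. Then $L=O(n/\gamma)$. We form two local rankings, first $\langle S_k,L\rangle$ and then $F_k$.

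For each of them, we split $S_k$ into $\gamma$ groups. Group $\alpha$ is given a string $Y_\alpha$ of $O(n_k/\gamma)$ known ranks, in which the substrings to be ranked appear as fragments of one common length. As before, positions beyond the text contribute $-1$.

- For $\langle S_k,L\rangle$, group $\alpha$ is $S_k\cap[\alpha L:(\alpha+1)L)$. The string $Y_\alpha$ lists the ranks of $N_k$ in $[\alpha L:(\alpha+2)L)$, one sampled residue class modulo $P_k$ after another. The fragments have length $L/P_k$.
- For $F_k$, the $O(n_k/\gamma)$ sampled residue classes modulo $L$ are divided evenly among the groups. For each of its residues $i\in[0:L)$, the string $Y_\alpha$ lists the ranks of $\langle S_k,L\rangle$ at $i,i+L,\ldots,i+(2\gamma-1)L$. The fragments have length $\gamma$, which suffices because $\gamma L\ge n$.

Arrange $\gamma^2$ of the processors in a grid. Processor $(\alpha,\beta)$ receives $Y_\alpha$ and $Y_\beta$, and reduces their alphabet by radix sorting. It orders the fragments using the suffix array and the longest common prefix array of $Y_\alpha Y_\beta$. For each position of group $\alpha$, it sends the owner the number of strictly smaller fragments in group $\beta$. The owner adds its $\gamma$ counts to obtain the rank.

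Every comparison is settled at some processor of the grid, so these are local rankings in the sense of Definition 2, with $|U_\pi|=O(n_k/\gamma)$. Each known rank is sent to $O(\gamma)$ processors. Step 2 therefore takes $O(1)$ supersteps, at cost
$$O(n_k/\gamma+\gamma n_k/p)=O(n_k/\sqrt p)=O(\omega n/p).$$

The scheme has $2k\le r$ rounds. Its load is $O(\omega n/p)$, by Lemma 5 and the bounds above. One last superstep inverts $F_0$ to give the suffix array. ∎

**Corollary 2.** *Let $n\ge p^{9/2}$. A scheme with load at most $C\frac np$ that sorts every text has at least*
$$2\log\log p-2\log\log(42C)-2$$
*rounds. Load $O(\frac np)$ is achieved with $2\lfloor\log\log p\rfloor$ rounds.*

*Proof.* With $k=\lfloor r/2\rfloor$, Theorem 1 gives $42C\ge p^{2^{-k-1}}$. Hence $k+1\ge\log\log p-\log\log(42C)$. The second claim is Theorem 4 with $r=2\lfloor\log\log p\rfloor$. ∎

In particular, allowing an overhead $C$ that is polylogarithmic in $p$ saves only $O(\log\log\log p)$ rounds.

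## 6 Conclusion

We have determined, up to constant factors, the cost of oblivious suffix sorting for every number of rounds, when $n\ge p^{9/2}$. In this model, the $O(\log\log p)$ supersteps of accelerated sampling are optimal. The exponent by which the period grows can be raised from below $\frac32$ to $2$, and the resulting number of rounds is optimal up to an additive constant. No choice of fixed samples, and no rearrangement of the recursion within the model, reaches the round bounds of [2].

Two questions remain. Our schemes use earlier ranks only through comparisons, and we do not know whether the lower bound survives when a comparator may also do arithmetic on the ranks of fixed substrings. We also do not know whether Corollary 1 gives the correct amount of dependence on the text, for numbers of rounds between a constant and $2\log\log p$.
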